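\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\inn}{\mathrm{int}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\dv}{div}

\title{Archimedean discs: constant X-ray transforms and a sharp information bound on every simple surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

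\begin{abstract}
We consider the unattenuated geodesic X-ray transform on an arbitrary smooth simple surface $M$. We determine all smooth strictly convex discs in the interior of $M$ that carry an integrable function with the same non-zero integral along almost every chord. In the Euclidean plane these are the round discs. We prove that their existence owes nothing to symmetry: every interior point of $M$ is the centre of an increasing family of such discs, one for each perimeter until the family reaches $\partial M$, and there are no others. The discs solve a free boundary problem for the complex eikonal equation. They are also the equality cases of an isoperimetric inequality for Fisher information: for X-ray data in Gaussian white noise on a simple surface of perimeter $L$, the Cram\'er--Rao bound for the total mass is at most $L/2\pi^2$. This bound is therefore attained by a three-parameter family of discs inside every simple surface. Existence rests on a gradient estimate that uses the absence of conjugate points, and the classification on the Harvey--Lawson theorem applied in transport twistor space.
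\end{abstract}

\section{Introduction}

Archimedes found that zones of equal width on a sphere have equal area. After projection to the equatorial plane, his theorem becomes a statement about the Radon transform: for every chord $\gamma$ of the unit disc,
\begin{equation}\label{arch}
\int_\gamma \frac{ds}{\sqrt{1-|x|^2}}=\pi .
\end{equation}
In seismic and acoustic imaging, straight lines are replaced by the geodesics of a Riemannian metric, and the Radon transform by the geodesic X-ray transform $I$. This article is about what becomes of \eqref{arch} in such a medium.

The question has a statistical origin. Monard, Nickl and Paternain \cite{MNP19} proved that on a simple manifold the information operator $I^*I$ is a bijection from $d^{-1/2}C^\infty$ to $C^\infty$, where $d$ is the distance to the boundary. They deduced Bernstein--von Mises theorems for the functionals $\int f\psi$, with optimal variance $\|I(I^*I)^{-1}\psi\|^2$. Identity \eqref{arch} is their example of the boundary singularity. It also solves the information equation for $\psi=1$, and it says that on the Euclidean disc one estimates $\int f$ efficiently by just summing the data. In general geometry the inverse of $I^*I$ is known only through Fredholm theory. Its boundary behaviour and that of related operators have been studied further \cite{MNP21,MM}, but the explicit solutions in \cite{M20,MMZ,IP} all concern rotationally symmetric media.

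Ilmavirta and Paternain \cite{IP} asked which simple manifolds carry a function with non-zero constant X-ray transform. They showed that the boundary must be umbilical, that a Euclidean domain must be a ball, and that rotationally symmetric examples exist. They then asked whether rotational symmetry is necessary \cite[Question 4]{IP}. For surfaces umbilicity is no restriction, but there is still good reason to expect rigidity. On the flat disc, the range of $I$ is cut out by a doubly indexed family of moment conditions \cite{MMZ}. If the metric is given, then the only freedom one has to meet such conditions is the choice of a boundary curve.

We show that the conditions can nevertheless always be met, and we find all the ways of doing so. Inside \emph{every} simple surface, the strictly convex discs on which the analogue of \eqref{arch} holds are parametrised by a centre and a radius, just like round discs in the plane. We call them Archimedean. The disc of radius $r$ has perimeter $2\pi r$, it has a mean value property for harmonic functions, and its Cram\'er--Rao bound for the total mass equals $r/\pi$. None of these formulae involves the curvature.

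The mechanism is a pointwise identity. If $u$ is the imaginary part of a complex solution $S$ of the eikonal equation $g(\nabla S,\nabla S)=1$, then along each geodesic $\Delta u$ is the derivative of an angle. If $\nabla u$ dies out on a convex curve, this angle turns by exactly $\pi$ on each chord. The equation for $u$, and the convex non-differentiable functional behind it, were studied by Magnanini and Talenti \cite{MT03,MT06} in connection with evanescent waves. We solve it with a logarithmic pole and show that the free boundary is smooth and strictly convex. The resulting family is reminiscent of the Hele-Shaw discs of Hedenmalm and Shimorin \cite{HS}, which solve a different free boundary problem. For the converse we work in the transport twistor space of Bohr and Paternain \cite{BP}, a relative of the construction of LeBrun and Mason \cite{LM}. We show that a constant X-ray transform forces the geodesics tangent to the boundary to bound a holomorphic curve, and that this curve is a complex eikonal.

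Section \ref{main} states the results, all of which concern simple surfaces and the transform without attenuation. The statistical consequences are derived in Section \ref{pstat}, and the geometric theorems are proved in Section \ref{pgeo}.

\section{Main results}\label{main}

\subsection{Geodesic X-ray transforms and Archimedean discs}\label{geo}

Let $(M,g)$ be a smooth compact connected oriented surface with boundary. It is \emph{simple} if $\partial M$ is strictly convex, every geodesic leaves $M$ in finite time, and there are no conjugate points. Write $SM$ for the unit circle bundle, with points $(x,\theta)$, and $\nu$ for the outer unit normal. Oriented geodesics are parametrised by $\partial_+SM=\{(x,\theta):x\in\partial M,\ \langle\theta,\nu\rangle\le0\}$, which carries the measure $d\mu=|\langle\theta,\nu\rangle|\,d\theta\,ds$. Its total mass is $2L(M)$, where $L(M)$ is the length of $\partial M$. The X-ray transform is
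\[
If(x,\theta)=\int_0^{\tau(x,\theta)}f(\gamma_{x,\theta}(t))\,dt,
\]
where $\tau$ is the exit time. The adjoint $I^*:L^2_\mu\to L^2(M)$ integrates over the geodesics through a point, so that $I^*1=2\pi$. We let $d_M$ be a smooth function that is positive in $M^{\inn}$ and equals $\dist(\cdot,\partial M)$ near $\partial M$.

By a \emph{convex disc} in $M$ we mean a closed disc $D\subset M^{\inn}$ with smooth strictly convex boundary. It is itself a simple surface. Conversely, every simple surface is a convex disc in a slightly larger one.

For a function $u$ without critical points consider the equation
\begin{equation}\label{pde}
\dv\Big(\sqrt{1+|\nabla u|^2}\;\frac{\nabla u}{|\nabla u|}\Big)=0 .
\end{equation}
It says that the rotated vector field in brackets is locally a gradient $\nabla\tilde u$, and then $S=\tilde u+iu$ satisfies $g(\nabla S,\nabla S)=1$.

\begin{Definition}
Let $D$ be a simple surface.

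(i) $D$ is \emph{Archimedean} if there is $f\in L^1(D)$ with $If=\pi$ almost everywhere on $\partial_+SD$.

(ii) A \emph{potential} on $D$ with \emph{centre} $x_0\in D^{\inn}$ and \emph{radius} $r>0$ is a function $u\in C^1(D\setminus\{x_0\})$ which, in $D^{\inn}\setminus\{x_0\}$, is a smooth positive solution of \eqref{pde} without critical points, and which satisfies
\[
u=|\nabla u|=0\ \text{ on }\partial D,\qquad u=-r\log\dist(\cdot,x_0)+O(1)\ \text{ near }x_0 .
\]
\end{Definition}

On the Euclidean disc $|x|\le r$ there is a radial potential with $|\nabla u|=\sqrt{r^2-|x|^2}/|x|$, and its Laplacian is $(r^2-|x|^2)^{-1/2}$. Our first theorem extends this picture to all simple metrics.

\begin{Theorem}\label{exist}
Let $M$ be a simple surface and $x_0\in M^{\inn}$. There is a finite number $r_*(x_0)\ge\dist(x_0,\partial M)/\pi$ such that a convex disc in $M$ carrying a potential with centre $x_0$ and radius $r$ exists if and only if $0<r<r_*(x_0)$. This disc $D=D(x_0,r)$ is unique and has the following properties.

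a) Its perimeter is $2\pi r$, and it lies within distance $\pi r$ of $x_0$. It increases with $r$, and its distance to $\partial M$ tends to $0$ as $r\uparrow r_*(x_0)$.

b) It carries a potential $u$ such that $f=\Delta u$ extends smoothly across $x_0$, belongs to $d_D^{-1/2}C^\infty(D)$, and has integral $\pi$ along every chord of $D$ of positive length.

c) Every harmonic function $h\in C^\infty(D)$ satisfies $\int_D fh\,dx=2\pi r\,h(x_0)$.
\end{Theorem}

The second theorem says that the list is complete.

\begin{Theorem}\label{class}
Let $M$ be a simple surface. The map $(x_0,r)\mapsto D(x_0,r)$ is a bijection from $\{(x_0,r):x_0\in M^{\inn},\ 0<r<r_*(x_0)\}$ onto the set of Archimedean convex discs in $M$. In particular, a simple surface is Archimedean if and only if it carries a potential.
\end{Theorem}

\begin{Remark}[No local obstruction]
Small geodesic balls are simple. Hence every point of every smooth Riemannian surface without boundary has arbitrarily small Archimedean neighbourhoods. In particular these need not be rotationally symmetric, which answers \cite[Question 4]{IP} for surfaces. For instance, if $K$ is the Gauss curvature and $dK$, $d|\nabla K|^2$ are independent at $x_0$, there is no non-zero Killing field near $x_0$. In higher dimensions umbilicity of the boundary is a real restriction \cite{IP}, and we make no claim there.
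\end{Remark}

\begin{Remark}[Complete surfaces]
A complete simply connected surface with $K\le0$ is exhausted by simple geodesic balls. Its Archimedean discs are therefore parametrised by all pairs $(x_0,r)$ with $r>0$. In the Euclidean and hyperbolic planes uniqueness forces them to be invariant under rotations about $x_0$, so they are the geodesic discs. The Euclidean case is the planar case of \cite[Theorem 2]{IP}.
\end{Remark}

\subsection{An isoperimetric inequality for the information bound}\label{stat}

Let $D$ be a simple surface and $\mathbb W$ a Gaussian white noise in $L^2_\mu(\partial_+SD)$. Following \cite{MNP19}, we observe
\begin{equation}\label{model}
Y=If_0+\varepsilon\mathbb W,\qquad f_0\in d_D^{-1/2}C(D).
\end{equation}
By \cite[Theorem 2.2]{MNP19}, the operator $I^*I:d_D^{-1/2}C^\infty(D)\to C^\infty(D)$ is bijective, and the Cram\'er--Rao bound for the total mass $\int_Df_0$, in units of $\varepsilon^2$, is
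\[
\sigma^2(D)=\|I(I^*I)^{-1}1\|^2_{L^2_\mu}.
\]
We also consider data with an unknown constant background $c\in\R$,
\begin{equation}\label{model2}
Y=If_0+c+\varepsilon\mathbb W .
\end{equation}

\begin{Theorem}\label{info}
Let $D$ be a simple surface of perimeter $L$.

a) We have $\sigma^2(D)\le L/2\pi^2$, with equality if and only if $D$ is Archimedean. Equality is also necessary and sufficient for the unbiased estimator $\langle Y,1\rangle/2\pi$ of $\int_Df_0$ to attain the Cram\'er--Rao bound in \eqref{model}.

b) If $D$ is a convex disc in a simple surface $M$, then equality holds exactly for the discs $D(x_0,r)$. For these, $\sigma^2=r/\pi$ and $(I^*I)^{-1}1=f/2\pi^2$, with $f$ as in Theorem \ref{exist}.

c) The efficient information for $c$ in \eqref{model2} is $\varepsilon^{-2}\mathcal J$, where
\[
\mathcal J:=\inf_{h\in L^2(D)}\|1-Ih\|^2_{L^2_\mu}=2L-4\pi^2\sigma^2(D).
\]
If $D$ is Archimedean, then $c$ is not identifiable. Otherwise it has a linear estimator with law $\mathcal N(c,\varepsilon^2/\mathcal J)$ for every $f_0$.
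\end{Theorem}

The inequality itself is a projection argument; the content lies in the equality cases. For planar domains $\sigma^2$ is a multiple of a Riesz capacity, and the inequality compares capacity with perimeter, cf.\ \cite{NR}.

\begin{Remark}[Credible intervals]
For the Gaussian priors of \cite[Theorems 2.5 and 2.7]{MNP19}, $\sigma^2(D)$ is the limiting variance of the rescaled posterior of the total mass. Among simple surfaces of a given perimeter, the credible intervals are thus asymptotically longest on the Archimedean ones, where their length does not depend on the medium.
\end{Remark}

\section{Proofs for Section \ref{stat}}\label{pstat}

We deduce Theorem \ref{info} from Theorems \ref{exist} and \ref{class}. Let $\mathcal P$ be the orthogonal projection of $L^2_\mu$ onto the closure $E$ of $I(L^2(D))$. The operator $I$ is bounded on $L^2(D,d_D^{1/2}dx)$ \cite[Lemma 4.10]{MNP19}. This space contains $d_D^{-1/2}C(D)$ and has $L^2(D)$ as a dense subspace, so $I(d_D^{-1/2}C(D))\subset E$. The function $1-2\pi I(I^*I)^{-1}1$ is annihilated by $I^*$, and therefore
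\[
\mathcal P1=2\pi I(I^*I)^{-1}1,\qquad \mathcal J=\|1-\mathcal P1\|^2=2L-4\pi^2\sigma^2(D).
\]
This proves the inequality.

If $\mathcal J=0$, then $2\pi^2(I^*I)^{-1}1$ has X-ray transform $\pi$, so $D$ is Archimedean. If $D$ is Archimedean, Theorems \ref{exist} and \ref{class} provide $f\in d_D^{-1/2}C^\infty(D)$ with $If=\pi$. Then $1\in E$ and $\mathcal J=0$. Moreover $I^*If=2\pi^2$, which gives b). The estimator in a) is unbiased because $I^*1=2\pi$, and its variance is $\varepsilon^2L/2\pi^2$.

In the Archimedean case, the parameters $(f_0+tf,c-\pi t)$, $t\in\R$, all give the same law in \eqref{model2}. Otherwise $\langle Y,1-\mathcal P1\rangle/\mathcal J$ has the law stated in c). \qed

\section{Proofs for Section \ref{geo}}\label{pgeo}

\subsection{Preliminaries and plan of the proofs}

We use the following standard facts about a simple surface $M$ \cite{PSU}. It lies in the interior of a simple surface $M_1$. Its exponential maps are diffeomorphisms, and any two points are joined by a unique geodesic, which minimises length. Consequently each chord cuts $M$ into two convex halves. There is a global coordinate $z:M\to\overline\DD$ with $g=e^{2\varphi}|dz|^2$, which can be centred at any interior point. We use it to write tangent vectors as complex numbers. In formulae involving $z$, bars denote the ordinary modulus.

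Put $\G=\partial_+SM$, and let $\G(E)$ be the set of geodesics meeting a set $E$. For a curve $\sigma\subset M^{\inn}$ with unit normal $\nu$, the Crofton--Santal\'o formula reads
\begin{equation}\label{crofton}
\int_\G\ \sum_{t:\,\gamma(t)\in\sigma}F(\gamma(t),\dot\gamma(t))\,d\mu(\gamma)=\int_\sigma\int_{S_xM}F(x,\theta)\,|\langle\theta,\nu\rangle|\,d\theta\,ds .
\end{equation}
For $F=1$ the right side is four times the length of $\sigma$. In particular $\mu(\G(D))=2L(D)$ for convex domains with piecewise smooth boundary.

On $SM$ let $X$ be the geodesic vector field, $V$ the generator of rotations in the fibres, and $H=[V,X]$ the horizontal lift of the vector $\theta$ rotated by $\pi/2$. For a function $u$ without critical points we set
\[
b=|\nabla u|,\qquad e_2=\nabla u/b,\qquad \xi=-\nabla u/b^2 ,
\]
choose $e_1$ so that $(e_1,e_2)$ is a positive orthonormal frame, and write $u_{ij}=\nabla^2u(e_i,e_j)$. Equation \eqref{pde} becomes
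\[
u_{11}+\lambda_0(b)u_{22}=0,\qquad\lambda_0(b)=\frac{b^2}{1+b^2}.
\]
The next lemma links this equation to the X-ray transform.

\begin{Lemma}\label{key}
Let $\xi$ be a smooth vector field on an open subset of $M$, and put $U(x,\theta)=\arctan\langle\xi(x),\theta\rangle$. Define a smooth function $w$ with values in $\DD$ by
\begin{equation}\label{xiw}
\xi=-2ie^{-\varphi}\frac{w}{1-|w|^2}.
\end{equation}
Then $XU$ is a function $f$ of $x$ alone if and only if
\begin{equation}\label{burgers}
w_{\bar z}+w^2w_z-w\varphi_{\bar z}+w^3\varphi_z=0 .
\end{equation}
If $\xi$ has no zeros, this holds if and only if $\omega=-\xi^\flat/|\xi|_g^2$ is closed and its local primitives $u$ solve \eqref{pde}. In that case $f=\Delta u$.
\end{Lemma}

\begin{proof}
Write $\theta=e^{-\varphi}\zeta$ with $|\zeta|=1$. On functions holomorphic in $\zeta$ we have $X=e^{-\varphi}\zeta^{-1}\Xi$, where
\begin{equation}\label{Xi}
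\Xi=\partial_{\bar z}+\zeta^2\partial_z+(\zeta\varphi_{\bar z}-\zeta^3\varphi_z)\partial_\zeta .
\end{equation}
Since $\langle\xi,\theta\rangle=2\im(w\bar\zeta)/(1-|w|^2)$, we have $U=\im\log\frac{\zeta+w}{\zeta-w}$. If $R$ denotes the left side of \eqref{burgers}, then
\[
X\log\frac{\zeta+w}{\zeta-w}=2e^{-\varphi}\Big(w_z+w\varphi_z+\frac{R}{\zeta^2-w^2}\Big).
\]
The last fraction has only negative Fourier modes in $\zeta$. So the imaginary part is independent of $\zeta$ exactly when $R=0$.

If $\xi\ne0$, write $\xi=-e_2/b$ with $e_2$ a unit vector, so that $\omega=b\,e_2^\flat$. Put $\omega_{ij}=(\nabla_{e_i}\omega)(e_j)$. Then $\langle\nabla_{e_i}\xi,e_1\rangle=-\omega_{i1}/b^2$ and $\langle\nabla_{e_i}\xi,e_2\rangle=\omega_{i2}/b^2$. For $\theta=\theta_1e_1+\theta_2e_2$ this gives
\[
XU=\frac{-\omega_{11}\theta_1^2+(\omega_{12}-\omega_{21})\theta_1\theta_2+\omega_{22}\theta_2^2}{b^2\theta_1^2+(1+b^2)\theta_2^2}.
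\]
This equals $f(x)$ if and only if $\omega_{12}=\omega_{21}$, $\omega_{11}=-b^2f$ and $\omega_{22}=(1+b^2)f$.
\end{proof}

To prove Theorem \ref{exist} we regularise \eqref{pde} where $b$ is small and solve on all of $M$. Two maximum principles (Section \ref{smax}) bound $b$ from below and above in terms of $u$. Crofton's formula then gives the X-ray identity in a weak form, before anything is known about the free boundary. The regularity of that boundary is read off from the identity. The classification occupies Sections \ref{shol} and \ref{sclass}.

\subsection{Two maximum principles}\label{smax}

Fix a smooth function $m$ on $[0,\infty)$ with $m=1/2$ near $0$, $m(t)=t$ for $t\ge1$, $m(t)\ge t$ and $0\le m'\le1$. For $0<\eta<1$ put $\lambda(b)=\lambda_0(\eta\,m(b/\eta))$. Then $\inf\lambda>0$ and
\begin{equation}\label{lam}
\lambda=\lambda_0\ \text{ for }b\ge\eta,\qquad\lambda_0\le\lambda\le\max(b,\eta)^2,\qquad\lambda<1,\qquad0\le b\lambda'\le2\lambda .
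\end{equation}
Define $J$ by $bJ'=\lambda J$ and $J=\sqrt{1+b^2}$ for $b\ge\eta$. It is an increasing bijection of $(0,\infty)$, and $b\le J(b)\le\sqrt{1+b^2}$. The regularised equation is
\begin{equation}\label{reg}
u_{11}+\lambda(b)u_{22}=0,\qquad\text{equivalently}\qquad\dv(J(b)e_2)=0 .
\end{equation}
In this subsection $u$ is a smooth solution of \eqref{reg} without critical points on an open subset of $M^{\inn}$.

Put $\alpha=e_2\log b$, $\beta=e_1\log b$ and $\kappa=-u_{11}/b$. Then $\nabla_{e_1}e_1=\kappa e_2$ and $\nabla_{e_2}e_1=-\beta e_2$, so $[e_1,e_2]=-\kappa e_1+\beta e_2$. Equation \eqref{reg}, the Gauss equation, and the commutator applied to $\log b$ give, respectively,
\begin{equation}\label{struct}
\kappa=\lambda\alpha,\qquad e_1\beta+e_2\kappa=K+\kappa^2+\beta^2,\qquad e_1\alpha-e_2\beta=\beta(\alpha-\kappa).
\end{equation}

Along each geodesic of $M_1$, solve $\ddot\Psi+K\Psi=-1$ with zero boundary values. As there are no conjugate points, the solution exists and is positive in the interior. It defines a smooth positive function on $SM$, and $\psi=\log\Psi$ satisfies
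\begin{equation}\label{psi}
X^2\psi+(X\psi)^2+K\le-c_0<0\quad\text{on }SM .
\end{equation}

\begin{Lemma}\label{min}
There is $b_0\in(0,1)$, depending only on $M$ and $\psi$, with the following property. Let $\eta\le b_0$, let $\phi$ be a smooth function of one variable, and suppose that
\[
P=\log b+\psi(x,e_1)-\phi(u)
\]
has a local minimum at a point where $b|\phi'(u)|\le1$ and $b^2|\phi''(u)|\le1$. Then $b>b_0$ at that point.
\end{Lemma}

\begin{proof}
Suppose that $b\le b_0$ there, so that $\lambda\le b_0^2$. Derivatives of $\psi$ will be evaluated at $(x,e_1)$. We have
\[
e_1P=\beta+X\psi+\kappa V\psi,\qquad e_2P=\alpha+H\psi-\beta V\psi-b\phi'(u).
\]
Both vanish at the minimum, and $\kappa=\lambda\alpha$. If $b_0$ is small, it follows that $\alpha,\beta=O(1)$, $\kappa=O(\lambda)$ and $\beta=-X\psi+O(\lambda)$. Differentiating again, at the same point,
\[
e_1e_1P=e_1\beta+X^2\psi+(e_1\kappa)V\psi+O(\lambda),\qquad e_2e_2P=e_2\alpha-(e_2\beta)V\psi+O(1).
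\]
By \eqref{lam} and \eqref{struct},
\[
e_1\kappa=\lambda e_1\alpha+O(\lambda)=\lambda e_2\beta+O(\lambda),\qquad e_2\kappa=\lambda e_2\alpha+O(\lambda).
\]
So the terms containing $V\psi$ cancel, up to $O(\lambda)$, in the combination
\[
0\le e_1e_1P+\lambda e_2e_2P=e_1\beta+e_2\kappa+X^2\psi+O(\lambda)=K+(X\psi)^2+X^2\psi+O(\lambda).
\]
For small $b_0$ this contradicts \eqref{psi}.
\end{proof}

The second principle is of classical $P$-function type, cf.\ \cite{Sp}. Let $\Phi(b)=\int_0^b\lambda$, so that $b-\arctan b\le\Phi(b)\le b$.

\begin{Lemma}\label{max}
If $k>0$ and $k^2+K>0$ on $M$, then $Q=\Phi(b)-ku$ has no local maximum.
\end{Lemma}

\begin{proof}
We have $e_1Q=\lambda b\beta$ and $e_2Q=b(\kappa-k)$. At a local maximum, $\beta=0$, $\kappa=k$, $e_1\beta\le0$ and $e_2\kappa\le0$. Then \eqref{struct} gives $K+k^2\le0$.
\end{proof}

\subsection{Solving the regularised equation}

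In the coordinate $z$ we have $\xi=-1/(2u_z)$, $b=e^{-\varphi}/|\xi|$, and
\[
u_{11}+u_{22}=4e^{-2\varphi}u_{z\bar z},\qquad u_{22}-u_{11}=4e^{-2\varphi}\re\Big(\frac{\overline{u_z}}{u_z}(u_{zz}-2\varphi_zu_z)\Big).
\]
Hence \eqref{reg} takes the form
\begin{equation}\label{belt}
\xi_{\bar z}=A(z,\xi)\re(\xi_z+2\varphi_z\xi),\qquad A=q(b)\,\frac{\xi}{\bar\xi},\qquad q=\frac{1-\lambda}{1+\lambda}.
\end{equation}
Conversely, if $\xi$ solves \eqref{belt} and has no zeros, then $(1/\xi)_{\bar z}$ is real. The form $-\re(dz/\xi)$ is then closed, and its primitives solve \eqref{reg}.

For fixed $\eta$ we have $|A|\le q_0<1$. Where $b\ge\eta$ we have $A=\xi^2/(|\xi|^2+2e^{-2\varphi})$. Thus $A$ is smooth across $\xi=0$, and on bounded sets of $\xi$ it is independent of $\eta$ for small $\eta$.

We need two classical facts \cite{AIM,BN}.
\begin{enumerate}
\item[(F1)] Given $q_0<1$ there are $p>2$ and $C$ with the following property. If $q_1,q_2$ are measurable, $|q_1|+|q_2|\le q_0$ and $h\in L^p(\DD)$, then the problem $\ell_{\bar z}-q_1\ell_z-q_2\overline{\ell_z}=h$, $\re\ell|_{\partial\DD}=0$, has a solution in $W^{1,p}$. It is unique up to an imaginary constant, and $\|\nabla\ell\|_p\le C\|h\|_p$. The corresponding interior $W^{1,p}$ estimate holds for any solution.
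\item[(F2)] A function $\xi\in W^{1,p}$ on a disc with $|\xi_{\bar z}|\le q_0|\xi_z|+C|\xi|$ has the form $e^s\,h\circ\chi$. Here $h$ is holomorphic, $\chi$ is a quasiconformal self-map of the disc, and $s,\chi,\chi^{-1}$ obey H\"older bounds depending only on $q_0$, $C$ and the disc. In particular such a function, or a uniform limit of such functions, either vanishes identically or has isolated zeros of positive index.
\end{enumerate}
By (F1) and Schauder theory, $W^{1,p}$ solutions of \eqref{belt} are smooth in the interior. They satisfy interior $C^k$ bounds in terms of $\sup|\xi|$, uniformly for small $\eta$.

\begin{Lemma}\label{pole}
Let $z(x_0)=0$, $r>0$ and $0<\eta<1$. There is $u_\eta\in C^1(M\setminus\{x_0\})$, with $\nabla u_\eta\ne0$ everywhere and $u_\eta=0$ on $\partial M$, which is a smooth positive solution of \eqref{reg} in $M^{\inn}\setminus\{x_0\}$. Its field $\xi$ is smooth at $x_0$, with $\xi=z/r+O(|z|^2)$. The inward flux of $J(b)e_2$ through any Jordan curve around $x_0$ is $2\pi r$.
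\end{Lemma}

\begin{proof}
First let $A$ be a fixed measurable function with $|A|\le q_0$. Consider the real-linear equation \eqref{belt} for $\xi\in W^{1,p}(\DD)$, with the boundary condition $\bar z\xi\in\R$. Extend $\xi$ to $|z|>1$ as $z^2\overline{\xi(1/\bar z)}$. The interior estimate in (F1) then gives an elliptic estimate up to $\partial\DD$. Deforming $A$ to $0$, we see that the problem has the same Fredholm index as the one for $\partial_{\bar z}$, namely $3$. Hence there is a non-zero solution with $\xi(0)=0$.

The extension of such a solution satisfies the inequality in (F2). If $j\ge1$ is the index of the zero at $0$, then its winding number on large circles is $2-j$. So $j=1$ and there are no other zeros. Two such solutions are proportional, since a real combination of them vanishes at $z=1$. Normalise the solution by $\|\xi\|_\infty=1$ and $\bar z\xi>0$ on $\partial\DD$. As $A$ varies, these solutions form a relatively compact subset of $C(\overline\DD)$. By (F2) they are uniformly bounded away from zero on $\partial\DD$. There is a unique positive multiple of $\xi$ for which
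\[
\int_{\partial M}J(e^{-\varphi}/|\xi|)\,ds=2\pi r,
\]
and these multiples again form a relatively compact set.

Now map $\tilde\xi\in C(\overline\DD)$ to this multiple for the coefficient $A(z,\tilde\xi(z))$. The map is continuous, by compactness and uniqueness. Schauder's theorem gives a fixed point $\xi$, which solves \eqref{belt}.

Near $0$ we have $\xi_{\bar z}=O(|\xi|^2)$, and the zero has index one. By (F2) with $q_0=0$, $\xi=cz+O(|z|^2)$ with $c\neq0$. The closed form $-\re(dz/\xi)$ vanishes along $\partial M$, so it has a primitive $u_\eta$ that is zero on $\partial M$. The vanishing of its period forces $c\in\R$. The inward flux of $J(b)e_2$ is $2\pi r$ through $\partial M$ and tends to $2\pi/c$ through small circles, so $c=1/r$. Finally $u_\eta>0$ in the interior, because it has no critical points and tends to $+\infty$ at $x_0$.
\end{proof}

For the classification we shall also need solutions without a pole.

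\begin{Lemma}\label{section}
For every $x\in M$ and $\zeta_0\in\DD$ there is a smooth solution $w:M\to\DD$ of \eqref{burgers} with $w(x)=\zeta_0$.
\end{Lemma}

\begin{proof}
If $\zeta_0=0$, take $w=0$. Otherwise, by Lemma \ref{key}, it suffices to find a solution of \eqref{pde} on $M_1^{\inn}$, without critical points, whose gradient at $x$ is a given non-zero vector. We work on the simple surface $M_1$, in its own coordinate $z$. With $\xi=-e^{-\varphi-\ell}$, so that $b=e^{\re\ell}$, equation \eqref{belt} reads
\[
\ell_{\bar z}=q(e^{\re\ell})\,n\re\big(n(\ell_z-\varphi_z)\big)-\varphi_{\bar z},\qquad n=e^{-i\im\ell}.
\]
Prescribe $\ell(x)$, and require $\re\ell$ to be constant on $\partial M_1$, the constant being free. With $q$ and $n$ frozen, (F1) gives a unique solution and a uniform $W^{1,p}$ bound. Schauder's theorem yields a solution $u\in C^1(M_1)$ of \eqref{reg} without critical points, with the given gradient at $x$ and with $b$ equal to a constant $b_*$ on $\partial M_1$.

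The extrema of $u$ lie on $\partial M_1$, so its oscillation is at most $b_*L(M_1)$. Lemma \ref{max} gives
\[
b(x)-\arctan b(x)\le(1+kL(M_1))\,b_* .
\]
Lemma \ref{min} with $\phi=0$ gives $b\ge c\min(b_0,b_*)$ on $M_1$. Thus $b$ has a positive lower bound independent of $\eta$. When $\eta$ is smaller than this bound, $u$ solves \eqref{pde}.
\end{proof}

\subsection{Proof of Theorem \ref{exist}}

Centre $z$ at $x_0$ and fix $r>0$. Constants may depend on $M$, $x_0$ and $r$, but not on $\eta$, which is taken small.

\medskip\noindent\emph{Step 1: uniform estimates.} In this step write $u=u_\eta$. Apply Lemma \ref{min} with $\phi(u)=\log\frac u{1+u}$. The function $P$ tends to $+\infty$ at $x_0$ and at $\partial M$. Its hypotheses on $\phi$ hold wherever $b\le u$, so at the minimum of $P$ either $b>u$ or $b>b_0$. Therefore
\begin{equation}\label{lower}
b\ge c\,\frac u{1+u}\quad\text{on }M\setminus\{x_0\}.
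\end{equation}

Let $v=-\frac r2\log|z|+|z|$. Since $1-\lambda(b)\le b^{-2}$, in the frame of $v$ we have
\[
v_{11}+\lambda(|\nabla v|)v_{22}=\Delta v-(1-\lambda)v_{22}\ge e^{-2\varphi}|z|^{-1}-C>0
\]
on a fixed punctured disc. There $u-v$ has no interior minimum, and it tends to $+\infty$ at $x_0$. Hence $u\ge v-C$, and $u\ge1$ on a fixed neighbourhood of $x_0$. By \eqref{lower}, $\xi$ is uniformly bounded on that neighbourhood. Interior estimates now give $\xi=z/r+O(|z|^2)$ uniformly. We can thus fix $\rho>0$ such that on $|z|\le\rho$ we have $u\ge1$ and $u+r\log|z|$ has uniformly bounded gradient.

Let $t=\min_{|z|=\rho}u$. The function $\min(u,t)$ equals $t$ on $|z|\le\rho$ and $0$ on $\partial M$. The capacity of the annulus, the coarea formula and $b\le J(b)$ give
\[
\frac{2\pi t^2}{\log(1/\rho)}\le\int_{\{u<t\}}b^2\,dx\le2\pi rt .
\]
So $t$ is bounded. It follows that $u\le C$ on $|z|\ge\rho$ and that $u=-r\log|z|+O(1)$ uniformly.

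For small $\delta$, the function $d=d_M$ satisfies $d_{11}<0=d_{22}$ on the collar $\{d\le\delta\}$, by strict convexity. Its positive multiples are strict supersolutions of \eqref{reg}. Comparing with them, we get $b\le\delta^{-1}\max_{\{d\le\delta\}}u$ on $\partial M$. Choose $k$ in Lemma \ref{max} so large that $\Phi(b)\le ku$ on $|z|=\rho$. Then, for all small $\delta$,
\begin{equation}\label{upper}
b-\arctan b\le ku+\delta^{-1}\max_{\{d\le\delta\}}u\qquad\text{on }|z|\ge\rho .
\end{equation}
In particular the $u_\eta$ are uniformly Lipschitz there.

\medskip\noindent\emph{Step 2: passage to the limit.} Along a sequence $\eta\to0$, the $u_\eta$ converge locally uniformly on $M\setminus\{x_0\}$. We call any function $u$ obtained in this way a \emph{limit of radius $r$}, and put
\[
\Omega_t=\{u>t\}\cup\{x_0\},\qquad\Omega=\Omega_0 .
\]
By \eqref{lower} and interior estimates, the fields $\xi$ converge in $C^\infty_{\rm loc}(\Omega)$. So $u$ solves \eqref{pde} in $\Omega\setminus\{x_0\}$ and has no critical points there. By Lemma \ref{key} and continuity, $f=\Delta u=XU$ is smooth on $\Omega$.

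The map $u:\Omega\setminus\{x_0\}\to(0,\infty)$ is a proper submersion, and its high level sets are Jordan curves around $x_0$. Hence all its level sets are, and $\Omega$ is the increasing union of the discs $\Omega_t$. Conservation of flux gives
\begin{equation}\label{length}
L(\Omega_t)\le\int_{\{u=t\}}\sqrt{1+b^2}\,ds=2\pi r,\qquad\text{and so}\qquad\mu(\G(\Omega))\le4\pi r
\end{equation}
by \eqref{crofton}. The geodesic from $x\in\partial\Omega_t$ through $x_0$ meets $\partial\Omega_t$ again beyond $x_0$, and it minimises length. Thus $\dist(x,x_0)\le\pi r$.

Call the limit \emph{interior} if $\overline\Omega\subset M^{\inn}$. This is the case whenever $\pi r<\dist(x_0,\partial M)$. In Steps 3--5 we assume that $u$ is interior. For small fixed $\delta$, the last term in \eqref{upper} then tends to $0$ with $\eta$. Consequently
\begin{equation}\label{cubic}
|\nabla u_\eta|\to0\ \text{ uniformly on }M\setminus\Omega,\qquad|\nabla u|^3\le Cu\ \text{ on }\Omega\cap\{|z|\ge\rho\}.
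\end{equation}
In particular $u^{2/3}$ is Lipschitz on $|z|\ge\rho$, and $u\in C^1(M\setminus\{x_0\})$.

\medskip\noindent\emph{Step 3: the X-ray identity.} Take a dense sequence in the open set of geodesics missing $\overline\Omega$. Each of them bounds a closed half of $M$ containing $\Omega$. Let $\Pi_n$ be the intersection of the first $n$ halves. For large $n$ this is a convex polygon in $M^{\inn}$. A geodesic missing $\overline\Omega$ also misses $\Pi_n$ for large $n$: moving both its endpoints slightly towards the side of $\Omega$ gives an open set of geodesics that separate it from $\Omega$.

The flux of $J(b)e_2$ for $u_\eta$ through $\partial\Pi_n$ is $2\pi r$. By \eqref{cubic} and $J\le\sqrt{1+b^2}$, this gives $L(\Pi_n)\ge2\pi r$. Hence $\mu(\G(\overline\Omega))\ge4\pi r$. At each point of $\partial M$, the directions in $\G(\Omega)$ form an open interval, and those in $\G(\overline\Omega)$ form its closure. Together with \eqref{length} we obtain
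\begin{equation}\label{per}
\mu(\G(\Omega))=4\pi r .
\end{equation}

Let $n_t(\gamma)$ be the number of points of $\gamma\cap\partial\Omega_t$. Then $n_t\ge2\cdot1_{\G(\Omega_t)}$, and by \eqref{crofton}, \eqref{length} and \eqref{per},
\begin{equation}\label{nt}
\int_\G\big(n_t-2\cdot1_{\G(\Omega_t)}\big)\,d\mu\le8\pi r-2\mu(\G(\Omega_t))\to0\qquad(t\to0).
\end{equation}
If $\gamma\cap\Omega$ is disconnected, then $n_t(\gamma)\ge4$ for all small $t$. By Fatou's lemma,
\begin{equation}\label{conn}
\gamma\cap\Omega\ \text{ is connected or empty for almost every }\gamma .
\end{equation}

Put $f_t=f1_{\Omega_t}$. Integrating $XU=f$ along a geodesic transversal to $\partial\Omega_t$, we get
\[
If_t(\gamma)=\sum_{\gamma\cap\partial\Omega_t}\arctan\frac{|\langle\dot\gamma,e_2\rangle|}{b}.
\]
Since $0<\frac\pi2-\arctan s\le1/s$ for $s>0$, formulae \eqref{crofton} and \eqref{cubic} give
\[
\big\|\tfrac\pi2n_t-If_t\big\|_{L^1_\mu}\le2\pi\int_{\partial\Omega_t}b\,ds\le Ct^{1/3}.
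\]
Also, for $h\in C^\infty(M^{\inn})$, Green's formula gives
\[
\int f_th\,dx=\int_{\Omega_t}(u-t)\Delta h\,dx+2\pi r\,h(x_0)-\int_{\partial\Omega_t}bh\,ds .
\]
Using \eqref{nt}, we conclude that as $t\to0$,
\begin{equation}\label{weak}
If_t\to\pi1_{\G(\Omega)}\ \text{ in }L^1_\mu,\qquad f_t\to\mathbf f:=\Delta u+2\pi r\,\delta_{x_0}\ \text{ in }\mathcal E'(M^{\inn}).
\end{equation}

\medskip\noindent\emph{Step 4: the free boundary.} Let $s$ be arc length on $\partial M$. For $x\in M^{\inn}$, let $p_s(x)\in(-\frac\pi2,\frac\pi2)$ be the oriented angle from the inner normal at $s$ to the geodesic from $s$ to $x$. Let $m_s(x)>0$ be the reciprocal of the area density in geodesic polar coordinates about $s$. Both are smooth in $(s,x)$. Write $p_s(\Omega)=(h_-(s),h_+(s))$; the functions $h_\pm$ are continuous.

For smooth $\chi$ we have $\int If_t(s,p)\chi(p)\,dp=\int f_t\,\chi(p_s)m_s\,dx$. By \eqref{weak},
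\begin{equation}\label{fan}
\pi\int_{h_-(s)}^{h_+(s)}\chi(p)\,dp=\big\langle\mathbf f,\chi(p_s)m_s\big\rangle
\end{equation}
for almost every $s$, and by continuity for all $s$. The right side is smooth in $s$. Taking $\chi=1$ and $\chi(p)=p$, we see that $h_+-h_->0$ and $h_+^2-h_-^2$ are smooth. Hence $h_+$ is smooth.

Put $G(s,x)=h_+(s)-p_s(x)$. It is non-negative for $x\in\overline\Omega$, and $\gamma_s=\{G(s,\cdot)=0\}$ is a geodesic touching $\overline\Omega$. At a point of contact, $G=\partial_sG=0$. Along a geodesic $\{p_s=\text{const}\}$, the function $-\partial_sp_s$ is the quotient of the normal Jacobi fields obtained by varying $s$ and $p$. The denominator has no zeros in $M^{\inn}$ and the Wronskian is non-zero, so the quotient has non-vanishing derivative. Thus $x\mapsto(G,\partial_sG)(s,x)$ is an injective local diffeomorphism. It follows that the point of contact $c(s)$ is unique and smooth in $s$. Differentiating the two equations for it gives
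\[
d_xG(c')=0,\qquad d_x\partial_sG(c')=-\partial_s^2G .
\]
So $c'(s)$ is tangent to $\gamma_s$, and it is non-zero if $\partial_s^2G(s,c(s))\ne0$.

Suppose that $\partial_s^2G(s_0,c(s_0))=0$. Use $y_1=G(s_0,\cdot)$ and $y_2=\partial_sG(s_0,\cdot)$ as coordinates. The caps $\Omega\cap\{y_1<\delta\}$ shrink to $c(s_0)$ as $\delta\to0$. On such a cap, Taylor's formula gives
\[
0\le G(s_0+\sigma,x)\le y_1+\sigma y_2+C\sigma^2(y_1+|y_2|)+C|\sigma|^3 .
\]
With $\sigma=\pm\delta^{1/3}$ this yields $|y_2|\le C\delta^{2/3}$, so the cap has area $O(\delta^{5/3})$. On the cap $u=O(\delta^{3/2})$, because $u^{2/3}$ is Lipschitz and vanishes on $\gamma_{s_0}$. Apply \eqref{fan} with $\chi(p)=\chi_0((h_+(s_0)-p)/\delta)$, where $\chi_0\in C_c^\infty(0,1)$ has integral one. For small $\delta$ we get
\[
\pi\delta=\int u\,\Delta\big(\chi(p_{s_0})m_{s_0}\big)\,dx\le C\delta^{3/2-2+5/3}=C\delta^{7/6},
\]
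which is impossible. Hence $c$ is a regular closed curve in $\overline\Omega$.

The map $s\mapsto\gamma_s$ is an immersion into $\G$. So the lift of $c$ to $SM$ by its unit tangent is nowhere tangent to $X$, which means that $c$ has non-vanishing geodesic curvature. If $c(s)=c(s')$, then $\gamma_{s'}$ is tangent to $c'(s)$, because $c$ stays on one side of it. Thus $\gamma_{s'}$ is $\gamma_s$ or its reverse. The reverse has $\Omega$ on the wrong side, so $s=s'$. Therefore $c$ is a Jordan curve lying on one side of each of its tangent geodesics, and it bounds a convex disc $D$. This disc is the intersection of the halves $\{G(s,\cdot)\ge0\}$, so $\Omega\subset D^{\inn}$.

Suppose that $x\in D^{\inn}\setminus\Omega$. The set $M\setminus\Omega$ is connected, being a decreasing intersection of compact annuli. So it contains a continuum $E\subset D^{\inn}$ through $x$ with more than one point. Take a chord of $D$ with points of $E$ strictly on both sides. All nearby chords meet $E$. Since $\partial D\subset\overline\Omega$, a non-empty open set of them also meets $\Omega$ near both endpoints. This contradicts \eqref{conn}. Hence $\Omega=D^{\inn}$. So $u$ is a potential on $D$, and $L(D)=2\pi r$ by \eqref{per}.

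\medskip\noindent\emph{Step 5: the function $f$.} The operator $N=I^*I$ of $M$ is an elliptic pseudo-differential operator of order $-1$ in $M^{\inn}$ \cite{PSU}. In particular $I$ is bounded from $H^{-1/2}_{\rm comp}$ to $L^2_\mu$, and $I^*$ maps $L^2_\mu$ to $H^{1/2}_{\rm loc}$. By \eqref{weak}, $N\mathbf f=\pi I^*1_{\G(D)}$. Ellipticity gives $\mathbf f\in H^{-1/2}$, and $N\mathbf f=2\pi^2$ in $D^{\inn}$.

By \cite[Theorem 4.8]{MNP19}, if a distribution in $H^\sigma$ with $\sigma>-1$ is supported in $D$, and its image under $N$ restricts to an element of $C^\infty(D)$, then it lies in $d_D^{-1/2}C^\infty(D)$. Thus $\mathbf f=f1_D$ and $f\in d_D^{-1/2}C^\infty(D)\subset L^1(D)$. By \eqref{weak}, $If=\pi$ on almost every chord of $D$, and by continuity on all chords of positive length. Pairing $\mathbf f$ with a smooth extension of a harmonic function gives c).

We have shown that every interior limit is a potential on a convex disc of perimeter $2\pi r$ which satisfies b) and c).

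\medskip\noindent\emph{Step 6: comparison and dependence on $r$.} Extend potentials by zero. Let $u'$ and $u$ have centre $x_0$ and radii $r'<r$. Suppose that one of them is a potential on a convex disc, and the other is either such a potential or a limit. We claim that $u'\le u$.

Suppose first that $u$ is a potential. The function $u'-u$ vanishes on $\partial M$ and tends to $-\infty$ at $x_0$. At a positive maximum we have $u'>0$, so $\nabla u=\nabla u'\ne0$. Both functions solve \eqref{pde} near that point, and the strong maximum principle applies. The set of maximum points is then open and closed in $M^{\inn}\setminus\{x_0\}$, which is absurd.

If $u'$ is a potential and $u$ a limit, apply the same argument to $u'-u_\eta$. By Step 1, a maximum of size at least $\delta>0$ lies in a compact subset of $\{u'\ge\delta\}$ that avoids $x_0$ and is independent of $\eta$. At such a point $|\nabla u_\eta|=|\nabla u'|>\eta$ when $\eta$ is small, so $u_\eta$ solves \eqref{pde} nearby. Hence $u'\le u_\eta+\delta$ for small $\eta$, and the claim follows.

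Let $r_*$ be the supremum of the radii of potentials with centre $x_0$ on convex discs in $M$. By Steps 2--5, $r_*\ge\dist(x_0,\partial M)/\pi$. By comparison, every limit of radius $r<r_*$ is interior. Choose one for each such $r$, and call its disc $D_r$. These discs increase with $r$, and $2\pi r=L(D_r)\le L(M)$ by \eqref{crofton}. So $r_*$ is finite.

Suppose that all the $D_r$ lie in a compact set $E\subset M^{\inn}$. There is $\delta>0$ such that, for each $y\in\partial M$, the chords strictly separating $y$ from $E$ have measure at least $\delta$. Take a limit of radius $r\in(r_*,r_*+\delta/4\pi)$. Its set $\Omega$ contains the interiors of all the $D_{r'}$. If $\overline\Omega$ met $\partial M$, we would have $\mu(\G(\Omega))\ge4\pi r_*+\delta$, against \eqref{length}. So the limit is interior, against the definition of $r_*$. Therefore $\dist(D_r,\partial M)\to0$ as $r\uparrow r_*$. In particular no convex disc carries a potential of radius $r_*$, since it would contain all the $D_r$.

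Finally, let $D$ be any convex disc with a potential of centre $x_0$ and radius $r<r_*$. Then $D_{r'}\subset D\subset D_{r''}$ for $r'<r<r''<r_*$. The closure $E$ of $\bigcup_{r'<r}D_{r'}$ is a convex subset of $D$, and $\mu(\G(E))=\mu(\G(D))=4\pi r$. If $E\ne D$, then $E$ omits a point of $\partial D$, and the short chords of $D$ near that point miss $E$. They have positive measure, a contradiction. So $D=E$, which proves uniqueness. \qed

\subsection{Holomorphic first integrals}\label{shol}

We recall the transport twistor space of \cite{BP} in coordinates. Let $Z_M=M\times\overline\DD$, with $SM=\{|\zeta|=1\}$ and $Z^\circ=M^{\inn}\times\DD$. The commuting fields $\Xi$ from \eqref{Xi} and $\partial_{\bar\zeta}$ span the $(0,1)$-vectors of a complex structure on $Z^\circ$, which induces the product orientation. The fibres $\{x\}\times\DD$ are holomorphic curves. A graph $\zeta=w(x)$ is a holomorphic curve exactly when $\Xi(\zeta-w)$ vanishes on it, that is, when $w$ solves \eqref{burgers}.

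Let $\HH(M)$ be the algebra of smooth functions on $Z_M$ that are holomorphic in $\zeta$. Equivalently, these are the smooth functions on $SM$ without negative Fourier modes. Let $\A(M)$ be the kernel of $\Xi$ in $\HH(M)$. Its elements are holomorphic on $Z^\circ$ and are first integrals of the geodesic flow on $SM$. We use the following result of \cite[Proposition 3.1]{BP}, which builds on \cite{SU}.
\begin{enumerate}
\item[(F3)] If $M$ is simple, then $\Xi:\HH(M)\to\HH(M)$ has a right inverse $\mathcal R$ with $\|\mathcal Rh\|_{H^s(SM)}\le C_s\|h\|_{H^{s+1}(SM)}$ for all $s\ge0$.
\end{enumerate}

The next lemma provides the functions we need. For metrics near constant curvature, separating holomorphic functions were constructed by a different method in \cite{BMP}.

\begin{Lemma}\label{alg}
Let $M$ be simple.

a) For each $p\in Z^\circ$ there are $a,a'\in\A(M)$ which form holomorphic coordinates near $p$, and such that $(a,a')$ takes its value at $p$ nowhere else in $Z_M$.

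b) There is a smooth first integral $\vartheta:SM\to\R/2\pi\mathbb Z$ with $V\vartheta>0$. For every smooth first integral $\chi$ there are $a_n\in\A(M)$ with $a_n-\chi e^{in\vartheta}=O(n^{-\infty})$ in $C^\infty(SM)$ as $n\to\infty$.

c) If $a_1,\dots,a_N\in\A(M)$ have no common zero in $Z_M$, then $\sum a_j\phi_j=1$ for some $\phi_j\in\A(M)$.
\end{Lemma}

\begin{proof}
a) By Lemma \ref{section}, $p$ lies on a holomorphic graph $\zeta=w$ over $M$. Then $\Xi(\zeta-w)=(\zeta-w)h$ with $h$ polynomial in $\zeta$. So $a=(\zeta-w)e^{-\mathcal Rh}$ belongs to $\A(M)$ and vanishes, simply, exactly on the graph. Let $\chi:M\to\C$ be a smooth embedding that solves the Beltrami equation $\chi_{\bar z}+w^2\chi_z=0$. Then $\Xi\chi=(\zeta^2-w^2)\chi_z=ah'$ with $h'\in\HH(M)$. The function $a'=\chi-a\mathcal Rh'$ lies in $\A(M)$ and equals $\chi$ on the graph.

b) Let $\vartheta$ be the position on $\partial M_1\cong\R/2\pi\mathbb Z$ at which the geodesic exits $M_1$. The absence of conjugate points gives $V\vartheta\ne0$, and we orient $\partial M_1$ so that $V\vartheta>0$. The Fourier coefficient of $\chi e^{in\vartheta}$ of order $-k<0$ is an oscillatory integral whose phase has derivative at least $c(n+k)$. Integration by parts shows that $\chi e^{in\vartheta}$ differs from its projection $h_n$ onto $\HH(M)$ by $O(n^{-\infty})$ in $C^\infty$. Hence $\Xi h_n=O(n^{-\infty})$, and we take $a_n=h_n-\mathcal R\Xi h_n$.

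c) This is the usual Koszul argument. For fixed $x$, the B\'ezout identity in the disc algebra gives polynomials $c_j(\zeta)$ such that $\sum a_jc_j$ has no zeros over a neighbourhood of $x$. Dividing by this sum and using a partition of unity on $M$, we find $c_j\in\HH(M)$ with $\sum a_jc_j=1$. By (F3) there are $e_{jk}=-e_{kj}\in\HH(M)$ with $\Xi e_{jk}=c_k\Xi c_j-c_j\Xi c_k$. Then $\phi_j=c_j-\sum_ka_ke_{jk}$ satisfy $\Xi\phi_j=0$ and $\sum a_j\phi_j=1$.
\end{proof}

\subsection{Proof of Theorem \ref{class}}\label{sclass}

Each $D(x_0,r)$ is Archimedean by Theorem \ref{exist}. The disc determines $r$ through its perimeter. It determines $f$, because $I^*I$ is injective on $d_D^{-1/2}C^\infty(D)$. It then determines $x_0$, by Theorem \ref{exist}c applied to $h=z$. So the map is injective, and it remains to show that every Archimedean convex disc $D\subset M$ carries a potential.

Define $Z_D=D\times\overline\DD\subset Z_M$ and $\A(D)$ as above. Since $D$ is simple, (F3) and Lemma \ref{alg} apply to it as well. Let $\Gamma_+$ and $\Gamma_-$ be the circles in $SD$ of positive and negative unit tangent vectors to $\partial D$, both oriented by their projection to $\partial D$. Let $\Gamma$ be the cycle $\Gamma_+-\Gamma_-$, which is, up to sign, the boundary of the annulus $\partial_+SD$. We also write $\Gamma$ for its support.

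\medskip\noindent\emph{Step 1: the moment condition.} Let $a,\phi\in\A(D)$. The two-form $d\phi\wedge da$ on $SD$ is annihilated by $X$ and invariant under the flow. So is the symplectic form, which restricts to $\pm d\mu$ on $\partial_+SD$. Their quotient is, up to sign, the first integral $B=V\phi\,Ha-H\phi\,Va$. The functions $Va,V\phi$ have only Fourier modes $\ge1$. Hence $Ha=-XVa$ and $H\phi$ have only modes $\ge0$, and $B$ has mean zero on each fibre. If $If=\pi$, Santal\'o's formula gives
\[
\pi\int_{\partial_+SD}B\,d\mu=\int_Df(x)\int_{S_xD}B\,d\theta\,dx=0 .
\]
By Stokes' theorem,
\begin{equation}\label{moment}
\int_\Gamma\phi\,da=0\qquad\text{for all }a,\phi\in\A(D).
\end{equation}

\medskip\noindent\emph{Step 2: a holomorphic chain.} A holomorphic $1$-chain is a locally finite sum of irreducible complex curves with non-zero integer multiplicities. We use the theorem of Harvey and Lawson \cite{HL}, which extends work of Wermer \cite{W}.
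\begin{enumerate}
\item[(F4)] Let $\sigma\subset\C^N$, $N\ge2$, be a smooth closed oriented $1$-manifold, not necessarily connected, over which every holomorphic one-form has integral zero. Then there is a unique holomorphic $1$-chain in $\C^N\setminus\sigma$, with bounded support and finite mass, whose boundary as a current is $\sigma$.
\end{enumerate}
By the maximum principle, the support of this chain lies in the polynomial hull of $\sigma$.

By strict convexity, $\Gamma$ embeds in the space of geodesics. Take smooth first integrals $\chi_j$ that embed it in a Euclidean space, and apply Lemma \ref{alg}b to $1$ and to the $\chi_j$. For large $n$ the quotients of the resulting functions are $C^1$-close to the $\chi_j$. We thus obtain a tuple $F_0$ of elements of $\A(M)$ that embeds $\Gamma$.

Let $F$ be any finite tuple in $\A(D)$ containing $F_0$. By \eqref{moment} and polynomial approximation, (F4) applies to $F(\Gamma)$ and gives a chain $T_F$. By uniqueness, if $F'$ contains $F$, then the coordinate projection pushes $T_{F'}$ forward to $T_F$. We claim that
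\begin{equation}\label{supp}
\supp T_F\subset F(Z_D).
\end{equation}
Indeed, let $c\notin F(Z_D)$. Lemma \ref{alg}c gives $\phi_j\in\A(D)$ with $\sum(F_j-c_j)\phi_j=1$. For $F'=(F,\phi)$, this polynomial relation holds on $F'(\Gamma)$ and hence on $\supp T_{F'}$. So $c$ is not in the projection of $\supp T_{F'}$, and this projection contains $\supp T_F$.

Given $p\in Z^\circ$, take $F$ in $\A(M)$ containing $F_0$ and the pair from Lemma \ref{alg}a. Since $Z_M$ is compact, $F(p)$ has a neighbourhood $O$ such that $F^{-1}(O)$ is a neighbourhood of $p$ in $Z^\circ$ which $F$ embeds properly in $O$. By \eqref{supp}, $T_F|_O$ is the image of a holomorphic chain in $F^{-1}(O)$. Compatibility with projections shows that these local chains agree on overlaps. They define a holomorphic $1$-chain $T$ in $Z^\circ$, with support $C\subset Z_D$.

Any $a\in\A(M)$ can be included in $F$, so $|a|\le\max_\Gamma|a|$ on $C$. On the other hand, the geodesic through a point of $SD\setminus\Gamma$ is not tangent to $\partial D$. By Lemma \ref{alg}b there is $a\in\A(M)$ whose modulus at that point exceeds $\max_\Gamma|a|$. Hence
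\begin{equation}\label{closure}
\overline C\subset C\cup\Gamma .
\end{equation}

Next let $a,\phi\in\A(M)$ and $c\in\C\setminus a(\Gamma)$. We claim that
\begin{equation}\label{residue}
\frac1{2\pi i}\int_\Gamma\frac{\phi\,da}{a-c}=\sum_{p\in C,\ a(p)=c}n_p\,\phi(p),
\end{equation}
where the sum is finite and $n_p$ is the intersection multiplicity of $T$ with $\{a=c\}$ at $p$. For a tuple $F$ containing $F_0$, $a$ and $\phi$, the corresponding formula for $T_F$ follows from Stokes' theorem. Here no component of $T_F$ lies in the hyperplane $\{a=c\}$, since it would be compact. By the previous paragraph and compactness, we can enlarge $F$ so that the compact set
\[
\{p\in Z_D:\ a(p)=c,\ |F_j(p)|\le\max\nolimits_\Gamma|F_j|\text{ for all }j\}
\]
misses $SD$. Cover it by finitely many charts from Lemma \ref{alg}a, and add these to $F$. Then, by \eqref{supp}, $T_F$ is the image of $T$ near the hyperplane, and \eqref{residue} follows.

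\medskip\noindent\emph{Step 3: counting sheets.} By \eqref{closure}, $C$ contains no fibre. So it meets the fibres in isolated points with positive intersection numbers, and these numbers are the local degrees of the projection $C\to M$. The projection is therefore open, and its image lies in $D^{\inn}$. By \eqref{closure} it is proper over $D^{\inn}$. Thus each irreducible component of $C$ covers $D^{\inn}$ with a positive finite degree.

Over a thin collar of $\partial D$, the curve $C$ splits into parts $C^+$ and $C^-$ that approach $\Gamma_+$ and $\Gamma_-$. Let $k^\pm\ge0$ be their degrees, ignoring the multiplicities of $T$. The degrees of all the components of $C$ add up to $k^++k^-$. For generic small $\delta$, the boundary of $C\cap\{d_D>\delta\}$ is homologous to $k^+\Gamma_++k^-\Gamma_-$ in a small neighbourhood of $\Gamma$. By the argument principle, for $a\in\A(M)$ and $c\notin a(\Gamma)$, the number of zeros of $a-c$ on $C$, counted with their orders, is
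\begin{equation}\label{count}
k^+\wind(a|_{\Gamma_+},c)+k^-\wind(a|_{\Gamma_-},c).
\end{equation}

We now use Wermer's argument \cite{W}. Take a smooth first integral $\chi\ge0$ that vanishes on $\Gamma_-$ and whose restriction to $\Gamma_+$ has a unique, non-degenerate maximum. Let $a=a_n$ be given by Lemma \ref{alg}b, with $n$ large. Then $|a|$ has a unique maximum on $\Gamma$, at some $p_0\in\Gamma_+$, and $|a|<|a(p_0)|/2$ on $\Gamma_-$. The tangent of $\Gamma_+$ is $X+\kappa V$, where $\kappa>0$ is the curvature of $\partial D$. So $\vartheta$ has non-zero derivative along $\Gamma_+$, and $a|_\Gamma$ is an immersion at $p_0$. Near $a(p_0)$, the set $a(\Gamma)$ is therefore a single smooth arc. One side of it lies in the unbounded component of $\C\setminus a(\Gamma)$. Let $O$ be a small half-disc on the other side.

Denote the left side of \eqref{residue} by $\hat\phi(c)$. By \eqref{moment} it vanishes on the unbounded component. By Plemelj's formula its boundary values on the arc, taken from $O$, are $\pm\phi\circ a^{-1}$, with a sign independent of $\phi$. A holomorphic function that vanishes on a boundary arc is zero. So, for each $c\in O$, the functional $\phi\mapsto\pm\hat\phi(c)$ is multiplicative on $\A(M)$ and sends $1$ to $1$.

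For all but countably many $c\in O$, the points in \eqref{residue} are regular points of $C$ at which $a-c$ has a simple zero, and then every $n_p$ is non-zero. By Lemma \ref{alg}a, distinct points give distinct characters of $\A(M)$, and distinct characters are linearly independent. Hence there is exactly one such point. As $\wind(a|_{\Gamma_-},c)=0$, formula \eqref{count} gives $k^+=1$ and $\wind(a|_{\Gamma_+},c)=1$.

Let $m^+$ be the multiplicity of $T$ on the single sheet $C^+$. The argument principle, now with the multiplicities of $T$, gives $\sum n_p=m^+$. Formula \eqref{residue} with $\phi=1$ gives $\sum n_p=1$. So $m^+=1$. Exchanging the roles of the two circles, and recalling that $\Gamma=\Gamma_+-\Gamma_-$, we get $k^-=1$ and $m^-=-1$. Since the multiplicities differ, $C^+$ and $C^-$ lie in different irreducible components. Each of these has degree one.

\medskip\noindent\emph{Step 4: the potential.} The component containing $C^+$ has intersection number one with every fibre over $D^{\inn}$. It is therefore non-singular and transversal to the fibres. So it is the graph of a smooth solution $w:D^{\inn}\to\DD$ of \eqref{burgers}. By \eqref{closure}, $w$ extends continuously to $\partial D$, where $e^{-\varphi}w$ is the positive unit tangent. Thus $w$ has winding number one on $\partial D$. Its graph meets the holomorphic curve $\{\zeta=0\}$ positively, so $w$ has exactly one zero $x_0$, and this zero is non-degenerate.

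Define $\xi$ by \eqref{xiw}. At $\partial D$ its length tends to infinity and its direction tends to the outer normal. By Lemma \ref{key}, the form $\omega=-\xi^\flat/|\xi|_g^2$ is closed on $D^{\inn}\setminus\{x_0\}$, and it tends to zero at $\partial D$. So it has a primitive $u\in C^1(D\setminus\{x_0\})$ with $u=|\nabla u|=0$ on $\partial D$. In $D^{\inn}\setminus\{x_0\}$, this function solves \eqref{pde} and has no critical points, and it is positive near $\partial D$.

Centre $z$ at $x_0$. By \eqref{burgers}, $w_{\bar z}(x_0)=0$, so $\xi=cz+O(|z|^2)$ with $c\ne0$. The vanishing of the period of $\omega=-\re(dz/\xi)$ gives $c\in\R$, and hence $u=-c^{-1}\log|z|+O(1)$. As $u$ has no local extrema, $c>0$ and $u>0$ in $D^{\inn}\setminus\{x_0\}$. Thus $u$ is a potential with centre $x_0$ and radius $r=1/c$. By Theorem \ref{exist}, $r<r_*(x_0)$ and $D=D(x_0,r)$.

The last assertion of the theorem follows by viewing a simple surface as a convex disc in a larger one. \qed

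\end{document}
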